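\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}

\title{Minimax rates of convergence for high-dimensional\\ conditional covariance matrices}
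\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\Sigma=\Cov(\E[\X\mid Y])$, $\X\in\R^p$, when the coordinate regressions have H\"older smoothness $\beta$ and the entries of $\Sigma$ decay away from the diagonal with exponent $\alpha+1$. Together, these two hypotheses force the diagonal and the spectrum of $\Sigma$ to decay polynomially, uniformly in $p$. Using this fact, we find the minimax risk for all $n,p,\alpha,\beta$, in both the Frobenius and the operator norm. The bounds match up to constants, except for a logarithm in operator norm on one curve of parameters. The unnormalized Frobenius risk is bounded uniformly in $p$ exactly when $4\alpha\beta>\alpha+1$. We also find the operator norm exponent when $\Cov(\X\mid Y)$ has bounded spectrum. For every $\beta\ge1/2$, it is strictly better than the optimal exponent for an ordinary covariance matrix with the same decay.
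\end{abstract}

\section{Introduction}

A regression of $Y\in\R$ on a long vector $\X\in\R^p$ becomes tractable when only a few linear combinations of the predictors matter. \citet{li} expressed this through the model
\begin{equation}\label{eq:sir}
Y=\varphi(\nu_1^\top\X,\dots,\nu_d^\top\X,\varepsilon),
\end{equation}
with an unknown link $\varphi$. His sliced inverse regression method recovers the directions from the eigenvectors of
\[
\Sigma=\Cov(\E[\X\mid Y])=(\sigma_{ii'})_{p\times p}.
\]

For fixed $p$, root-$n$ estimators of $\Sigma$ were built from slices by \citet{hc}, from kernels by \citet{zf}, and from a functional Taylor expansion by \citet{dls}. Each entry is an integral functional of a density. For smooth functionals of this kind, the squared error $n^{-1}+n^{-8\beta/(4\beta+1)}$ goes back to \citet{br}, \citet{bm} and \citet{kp}. For growing $p$, \citet{lzl}, \citet{llhl}, \citet{tsy} and \citet{htl} studied consistency and minimax rates for the span of the directions, with or without sparsity.

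\citet{lms} posed the problem of estimating the matrix itself when $p\gg n$. They assumed H\"older smoothness $\beta$ for each pair $(X_i,Y)$, together with the decay $|\sigma_{ii'}|\le M|i-i'|^{-\alpha-1}$. For $\beta\ge2$, they applied the banding of \citet{bl} to a kernel estimator and bounded its squared Frobenius risk by
\begin{equation}\label{eq:lms}
\min\{p\,n^{-(2\alpha+1)/(2\alpha+2)},\ p^2/n\}.
\end{equation}
They gave no lower bound, and they left the operator norm as an open problem. For an ordinary covariance matrix, \citet{czz} had shown that \eqref{eq:lms} is optimal, and that the optimal squared operator risk is
\begin{equation}\label{eq:czz}
\min\{n^{-2\alpha/(2\alpha+1)}+n^{-1}\log p,\ p/n\}.
\end{equation}
Adaptive estimators are given by \citet{cy} and \citet{hit}. It is natural to expect that, with enough smoothness, the conditional problem has the same two rates.

Our aim is to solve the conditional problem, and its answer is different. The matrix $\Sigma$ is the Gram matrix of $p$ smooth functions. Decay makes distant functions nearly orthogonal, and a H\"older ball holds only a few nearly orthogonal functions of a given size. Hence most rows of $\Sigma$ are small, although their positions are unknown, and small rows can be estimated more precisely than large ones. For example, let $\beta(2\alpha-1)>\alpha+1$ and let $p\ge n$ be polynomial in $n$. Then the minimax squared operator risk is $n^{-(2\alpha+1)/(2\alpha+2)}$, which is polynomially smaller than \eqref{eq:czz}. Two further regimes appear as $\beta$ decreases.

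Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:entry} treats single entries. The main theorem is in Section~\ref{sec:matrix}, and its counterpart for predictors with bounded conditional covariance is in Section~\ref{sec:cond}. Section~\ref{sec:sir} returns to model \eqref{eq:sir}, and Section~\ref{sec:concl} concludes. The proofs are in Section~\ref{sec:app}.

\section{Methodology for conditional covariance estimation}\label{sec:method}

We observe $n$ independent copies $(\X_l,Y_l)$ of $(\X,Y)$, where $\E\X=0$ and $Y$ has an unknown density $f$ on $[0,1]$, with $\eta\le f\le L$. Put $R_i(y)=\E[X_i\mid Y=y]$ and $g_i=R_if$, so that
\[
\sigma_{ii'}=\int R_iR_{i'}f=\int g_ig_{i'}/f .
\]
We replace $1/f$ by a polynomial in $f$, and estimate each factor from its own subsample. Such expansions, and the truncation of high frequencies used below, follow ideas of \citet{kp} and \citet{rltv}.

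Fix an integer $D\ge1+(8+2\beta)/\min(\beta,1)$. Take disjoint subsamples $\cS_0,\dots,\cS_D$ whose sizes are independent Poisson variables with mean $\nu=n/(2D+2)$. If the sizes add up to more than $n$, the estimator is zero. Choose a power of two $H$ with
\begin{equation}\label{eq:H}
1\le H\le\min(n^2,n^{1/(2\beta)}).
\end{equation}
Let $m_*$, $m_0$ and $m_1$ be the largest powers of two not exceeding $\min(H,\sqrt n)$, $\min(H,n)$ and $\sqrt{m_0H}$, respectively.

Let $\check f$ be the histogram of $\nu^{-1}\sum_{l\in\cS_0}\delta_{Y_l}$ on $m_*$ equal cells, truncated to $[\eta,L]$. The weights $\omega_r=(-1)^r\binom{D-1}{r-1}\check f^{\,1-r}$ satisfy
\begin{equation}\label{eq:taylor}
\sum_{r=2}^D\omega_rf^{r-2}=\frac{1-(1-f/\check f)^{D-1}}{f}.
\end{equation}
Let $\Pi_m$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree less than $\beta$ on $m$ equal cells. Through its kernel, it also acts on signed measures. Put $\Delta_0=\Pi_{m_0}$, $\Delta_1=\Pi_{m_1}-\Pi_{m_0}$ and $\Delta_2=\Pi_H-\Pi_{m_1}$. Let $\mathcal E_r$ consist of the patterns $e\in\{0,1,2\}^r$ that have at most two nonzero entries, or exactly three, all equal to $1$. The preliminary estimator $\tilde\Sigma$ has entries
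\begin{equation}\label{eq:entry}
\tilde\sigma_{ii'}=\sum_{r=2}^D\sum_{e\in\mathcal E_r}\int\omega_r\prod_{v=1}^r\Delta_{e_v}\hat u_v ,
\end{equation}
where
\[
\hat u_1=\frac1\nu\sum_{l\in\cS_1}X_{il}\delta_{Y_l},\qquad
\hat u_2=\frac1\nu\sum_{l\in\cS_2}X_{i'l}\delta_{Y_l},\qquad
\hat u_v=\frac1\nu\sum_{l\in\cS_v}\delta_{Y_l}\quad(v\ge3).
\]
If $H\le n$, which always holds for $\beta\ge1/2$, only the pattern $e=0$ contributes.

We regularize in three steps. The level $\tau$ and the constant $K$ are chosen in the proof of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Truncate $\tilde\sigma_{ii'}$ in absolute value at $\min(1,M|i-i'|^{-\alpha-1})$.
\item Set the entry to zero if $\max(\tilde\sigma_{ii},\tilde\sigma_{i'i'})\le K\tau$. This is diagonal screening, in the spirit of \citet{jl}.
\item Take a nearest point, in the norm of the loss, among the positive semidefinite matrices whose norm is at most the supremum of that norm over the parameter class.
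\end{enumerate}
The result is $\hat\Sigma$. The last step at most doubles the error.

\section{Main theoretical results}

\subsection{Assumptions}\label{sec:ass}

Throughout, $n,p\ge2$ and $\alpha,\beta>0$. The constants $c,C$, and those hidden in $\asymp$, depend only on the fixed parameters of the class. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{defn}
The class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0$ to $\lceil\beta\rceil-1$ are bounded by $L$, the last one being H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.
\end{defn}

\begin{assumption}\label{a:1}
For every $i$, $|X_i|\le1$ and $\E X_i=0$. The functions $f,g_1,\dots,g_p$ belong to $\mathcal H(\beta,L)$, and $f\ge\eta$. Here $0<\eta\le1\le L$.
\end{assumption}

\begin{assumption}\label{a:2}
For $i\ne i'$, $|\sigma_{ii'}|\le M|i-i'|^{-\alpha-1}$, where $M>0$.
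\end{assumption}

\begin{notation}
Let $\cP$ be the class of laws satisfying both assumptions. Its minimax risks are
\[
\cR_F(\cP)=\inf_{\hat\Sigma}\sup_{\cP}\E\|\hat\Sigma-\Sigma\|_F^2,\qquad
\cR_\op(\cP)=\inf_{\hat\Sigma}\sup_{\cP}\E\|\hat\Sigma-\Sigma\|^2 .
\]
The Frobenius risk is not divided by $p$. We put
\[
a=\alpha+1,\qquad\kappa=\frac1a+\frac1{2\beta},\qquad s_j=j^{-1/\kappa},
\]
\[
\tau(t)=\Big(\frac t{n^2}\Big)^{2\beta/(4\beta+1)}+\frac tn,\qquad\tau_j=\tau\big(\log(ep/j)\big).
\]
\end{notation}

\begin{rem}
\citet{lms} assume compact support and H\"older smoothness in $y$ of the density of each pair $(X_i,Y)$. After rescaling, this gives Assumption~\ref{a:1}. The laws in our lower bounds satisfy their stronger form of smoothness. Their bound on $\|\Sigma\|$ is automatic here, by Assumption~\ref{a:2}. We allow $\Sigma$ to be singular, as it is in sliced inverse regression.
\end{rem}

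\subsection{Deviation bound for the matrix entries}\label{sec:entry}

The classical worst-case rate for one entry is not enough for our purpose. We need a bound that improves on small rows and remains valid far into the tail.

\begin{thm}\label{thm:entry}
Let Assumption~\ref{a:1} hold. Let $t\ge1$ satisfy $\tau=\tau(t)\le1$, and let $H$ be the largest power of two not exceeding $\tau^{-1/(2\beta)}$. There are an event $\Omega$ with $\P(\Omega^c)\le Cn^{-4}$, and variables $\xi_{ii'}\ge1$ with $\P(\xi_{ii'}>x)\le Ce^{-x}$ for all $x$, such that on $\Omega$, for all $i,i'$,
\[
|\tilde\sigma_{ii'}-\sigma_{ii'}|\le C\bigg\{\sqrt{\frac{\xi_{ii'}(\sigma_{ii}+\sigma_{i'i'})}n}+\tau\Big(1+\frac{\xi_{ii'}}t\Big)\bigg\}.
\]
\end{thm}

\subsection{Minimax estimation of the conditional matrix}\label{sec:matrix}

We first describe how the two assumptions interact.

\begin{thm}\label{thm:size}
For every law in $\cP$, the $j$th largest diagonal entry of $\Sigma$ is at most $Cs_j$, and the $j$th largest eigenvalue is at most $Cj^{-2\alpha\beta/(\alpha+1)}$. Neither exponent can be improved.
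\end{thm}

In particular, $p^{-1}\|\Sigma\|_F^2\le Cp^{-c}$ on $\cP$. Once $p$ exceeds a suitable power of $n$, even the zero matrix achieves \eqref{eq:lms}.

The true rates are governed by the array
\[
\delta_{jk}=\min\Big\{k^{-a},\ s_j,\ \sqrt{s_j/n}+\tau_j\Big\},\qquad1\le j,k\le p .
\]
It measures the uncertainty about an entry at distance $k$ from the diagonal, in the row with the $j$th largest variance. The first two terms bound the size of such an entry. The third is its statistical error, which includes the cost of locating the row.

\begin{thm}\label{thm:main}
For all $\alpha,\beta>0$ and all $n,p\ge2$,
\[
\cR_F(\cP)\asymp\Psi_F:=\sum_{j=1}^p\sum_{k=1}^p\delta_{jk}^2 .
\]
If $\beta(2\alpha-1)\ne\alpha+1$, then
\[
\cR_\op(\cP)\asymp\Psi_\op:=\max_{1\le k\le p}\ k\sum_{j=1}^k\delta_{jk}^2 .
\]
If $\beta(2\alpha-1)=\alpha+1$, then $c\Psi_\op\le\cR_\op(\cP)\le C\Psi_\op\log n$. The upper bounds are attained by $\hat\Sigma$, or by the zero matrix when $\tau_1>1$ and no admissible level $\tau$ exists.
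\end{thm}

In high dimension these expressions become explicit.

\begin{cor}\label{cor:rates}
Let $\log p\le n$ and $\bar\tau=\tau(\log p)$.
\begin{itemize}
\item If $p\ge n$ and $\beta(2\alpha-1)\ne\alpha+1$, then
\[
\cR_\op(\cP)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}}+n^{-\frac{\alpha(2\beta+\alpha+1)}{(\alpha+1)(\beta+\alpha+1)}}+\bar\tau^{\frac{2\alpha}{\alpha+1}} .
\]
\item If $p\ge n^2$ and $4\alpha\beta>\alpha+1$, then
\[
\cR_F(\cP)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}}+\bar\tau^{\frac{2\alpha}{\alpha+1}-\frac1{2\beta}} .
\]
\item If $4\alpha\beta\le\alpha+1$, then $\cR_F(\cP)\ge c$ for $p\ge n^\kappa$, and $\cR_F(\cP)\to\infty$ as $p/n^\kappa\to\infty$.
\end{itemize}
\end{cor}

Table~\ref{tab} shows the two elbows of the operator norm rate. When $4\alpha\beta>\alpha+1$, the sum of the squared errors over all $p^2$ entries tends to zero as soon as $\log p=o(n)$, whereas \eqref{eq:lms} grows linearly in $p$.

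\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Smoothness & Order of $\cR_\op(\cP)$\\
\midrule
$\beta(4\alpha+2)\le\alpha+1$ & $(n^{-2}\log n)^{4\alpha\beta/\{(\alpha+1)(4\beta+1)\}}$\\[3pt]
$\beta(2\alpha-1)<\alpha+1<\beta(4\alpha+2)$ & $n^{-\alpha(2\beta+\alpha+1)/\{(\alpha+1)(\beta+\alpha+1)\}}$\\[3pt]
$\alpha+1<\beta(2\alpha-1)$ & $n^{-(2\alpha+1)/(2\alpha+2)}$\\
\bottomrule
\end{tabular}
\caption{Minimax squared operator risk for $n\le p\le n^A$, with $A$ fixed.}\label{tab}
\end{table}

\subsection{Predictors with bounded conditional covariance}\label{sec:cond}

The class $\cP$ restricts only the pairs $(X_i,Y)$, and some of its least favorable laws have repeated coordinates. For a closer comparison with \eqref{eq:czz}, let $\cP^\circ$ be the subclass on which $\|\Cov(\X\mid Y)\|\le1$ almost surely.

\begin{thm}\label{thm:cond}
Let $n\le p\le n^A$ with $A$ fixed. Put $q=a\kappa=1+(\alpha+1)/(2\beta)$ and
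\[
\gamma=\min\Big\{\frac{2\alpha+1}{2\alpha+2},\ \frac{2\alpha}{2\alpha+1-\alpha/q},\ \frac{4\alpha}{2\alpha+q}\Big\}.
\]
Then $c\,n^{-\gamma}\le\cR_\op(\cP^\circ)\le Cn^{-\gamma}\log^C(en)$.
\end{thm}

The exponent $\gamma$ exceeds $2\alpha/(2\alpha+1)$ exactly when $\beta>(\alpha+1)/(4\alpha+2)$. This covers every $\beta\ge1/2$, whatever $\alpha$ is. The estimator bands $\tilde\Sigma$ with a width that varies between rows. Rows with a larger estimated variance receive a narrower band.

\section{Sliced inverse regression with a fixed number of directions}\label{sec:sir}

Under model \eqref{eq:sir} and the linearity condition of \citet{li}, $\Sigma$ has rank at most $d$. Let $\cP_d$ be the subclass of $\cP$ with this property. The middle regime then disappears, and the two norms have the same rate.

\begin{cor}\label{cor:sir}
Fix $d\ge1$, and let $p\ge n$ and $\log p\le n$. For all $\alpha,\beta>0$,
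\[
\cR_F(\cP_d)\asymp\cR_\op(\cP_d)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}}+\bar\tau^{\frac{2\alpha}{\alpha+1}} .
\]
\end{cor}

If the $d$th eigenvalue of $\Sigma$ is bounded below, the Davis--Kahan inequality gives the same upper bound for the projection onto the range of $\Sigma$. For isotropic predictors, this range is the effective dimension reduction space.

\section{Conclusion}\label{sec:concl}

We have determined the minimax risk in the model of \citet{lms}, including the operator norm case that they left open. Smoothness and off-diagonal decay cannot be analyzed separately in this model. Together they limit the number of large rows of $\Sigma$, and this determines both the rates and the form of the estimators.

Logarithmic gaps remain in Theorem~\ref{thm:cond}, and on one curve in Theorem~\ref{thm:main}. Our estimators use the parameters of the class, and we have treated only bounded predictors and independent observations. Adaptation to $(\alpha,\beta)$ is not addressed here.

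\section{Appendix}\label{sec:app}

\subsection{Technical lemmas}

In the analysis, the subsamples are drawn from an infinite i.i.d.\ sequence, so they are independent Poisson processes. This changes the estimator with probability at most $e^{-cn}$. We write $\E_0$ and $\V_0$ for moments given $\cS_0$. An event is \emph{negligible} if its probability is smaller than every power of $n$, uniformly over the class. Lemmas~\ref{lem:bias}--\ref{lem:block} assume \eqref{eq:H}, Assumption~\ref{a:1}, and that $n$ is large.

\begin{lem}\label{lem:bias}
Outside a negligible event determined by $\cS_0$, $|\E_0\tilde\sigma_{ii'}-\sigma_{ii'}|\le CH^{-2\beta}$ for all $i,i'$.
\end{lem}

\begin{lem}\label{lem:var}
Let $x\in\R^p$ satisfy $\V(x^\top\X\mid Y)\le1$ and $x^\top\Sigma x\le C$. Then
\[
\V_0\big((x^\top\tilde\Sigma)_i\big)+\V_0\big((\tilde\Sigma x)_i\big)\le C\Big(\frac{x^\top\Sigma x+\sigma_{ii}}n+\frac H{n^2}\Big).
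\]
\end{lem}

\begin{lem}\label{lem:cell}
Given $\cS_0$, we have $\tilde\Sigma-\E_0\tilde\Sigma=\sum_Q\Xi^Q$, a sum of independent centered matrices indexed by the $m_0$ cells. There are events $\Omega_Q$ with negligible complements on which the following holds for all $i,i'$.
\begin{itemize}
\item[(a)] If $H>n/\log^2n$, then $|\Xi^Q_{ii'}|\le CHn^{-2}\log^{2D}n$.
\item[(b)] If $H\le n/\log^2n$, then $|\Xi^Q_{ii'}|\le C\{(G_i^Q+G_{i'}^Q)Z/\sqrt n+Z^2/n\}$. Here $G_i^Q=\|\one_Q\Pi_Hg_i\|_2$, and $Z=Z^Q_{ii'}\ge0$ satisfies $\P(Z>z)\le Ce^{-cz^2}$.
\end{itemize}
Both $\Omega_Q$ and $Z^Q_{ii'}$ depend only on the points of $\cS_1,\dots,\cS_D$ with response in $Q$.
\end{lem}

\begin{lem}\label{lem:block}
Take a law in $\cP^\circ$ and index sets $I,I'$ of size at most $w\le2n$. Put $\lambda=\|\Sigma_{II}\|+\|\Sigma_{I'I'}\|$. Outside a negligible event,
\[
\|\tilde\Sigma_{II'}-\Sigma_{II'}\|\le\log^Cn\,\Big(wH^{-2\beta}+\sqrt{\frac{w\lambda}n}+\frac{\sqrt{wH}}n+\frac{wH}{n^2}\Big).
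\]
\end{lem}

Most of the lower bounds use the following \emph{basic laws}. The response is uniform. Given $Y$, the coordinates are independent with densities $\{1+3xR_i(Y)\}/2$ on $[-1,1]$, where $|R_i|\le1/6$ and $\int R_i=0$. Then $\E[X_i\mid Y]=R_i(Y)$ and $\sigma_{ii'}=\int R_iR_{i'}$. We may also \emph{tie} a set of coordinates, by making them copies of a single one. Without ties, $\|\Cov(\X\mid Y)\|\le1$. Replacing the function of one coordinate, or of one tied set, by $R_i'$ changes the law of the sample by a Kullback--Leibler divergence of at most $Cn\|R_i-R_i'\|_2^2$.

We use Assouad's argument in the following form \citep[Chapter~2]{tsy}. Suppose that a prior is given by independent uniform signs, and that flipping one sign changes the law of the sample by a divergence of at most $1/2$. Then $b$ times any one sign has Bayes quadratic risk at least $cb^2$.

Put $\phi_r(y)=\sqrt2\cos(\pi ry)$. Cut the positive integers into consecutive intervals $I_r$ of lengths $\ell_r=\lceil r^{2\beta/a}\rceil$, $r\ge1$, and define $r(i)$ by $i\in I_{r(i)}$. Then
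\begin{equation}\label{eq:cluster}
r(i)\asymp i^{1/(2\beta\kappa)},\qquad s_i\asymp r(i)^{-2\beta}\asymp\ell_{r(i)}^{-a}.
\end{equation}

\begin{lem}\label{lem:rect}
There is $c_1>0$ such that a basic law belongs to $\cP$ whenever each $R_i$ is a finite sum $\sum_r\theta_{ir}\phi_r$ with
\[
|\theta_{ir}|\le c_1r^\beta\{\ell_r+\dist(i,I_r)\}^{-a}.
\]
\end{lem}

We also need many random rough functions that are almost orthogonal. Independent functions would violate Assumption~\ref{a:2}, so we use a dependent prior.

\begin{lem}\label{lem:prior}
Let $H$ be even, $N\le H/2$ and $\epsilon>0$. Condition independent standard Gaussian vectors $\bv_1,\dots,\bv_N\in\R^H$ to lie in $[-1,1]^H$ and to have pairwise inner products in $[-\epsilon,\epsilon]$. The law $\mu$ of any one of them given the others satisfies
\[
\int e^{\langle x,\bv\rangle}\mu(d\bv)\le e^{|x|^2/2}\quad(x\in\R^H),\qquad\mu(|\bv|^2\le c_0H)\le1/10,
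\]
where $c_0>0$ is an absolute constant.
\end{lem}

\begin{lem}\label{lem:layer}
Call $(j,T,u)$ a layer if $j,T$ are positive integers and $0<u\le\min\{s_j,C\tau(\log(eT))\}$. Put $\ell=\min(j,\lfloor u^{-1/a}\rfloor)$. Take layers with $\sum jT\le p$ whose values of $u$ differ pairwise by a factor of at least $4^\beta$. Then
\[
\cR_F(\cP)\ge c\sum j\ell u^2,\qquad\cR_\op(\cP)\ge c\max\ell^2u^2 .
\]
For a single layer with $\ell=j$, these bounds also hold on $\cP_1$.
\end{lem}

\subsection{Proofs of Theorems and Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
We may assume that $n$ is large. Since $H\le n^{2/(4\beta+1)}$, condition \eqref{eq:H} holds. Let $\Omega$ be the event that the subsamples fit in the sample, that the bound of Lemma~\ref{lem:bias} holds, and that every $\Omega_Q$ occurs. Its complement is negligible.

Condition on $\cS_0$. On $\Omega$ we may replace $\Xi^Q_{ii'}$ by $\Xi^Q_{ii'}\one_{\Omega_Q}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}, this moves the mean of the sum by at most $C/n$.

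In case (a) of Lemma~\ref{lem:cell}, apply Bernstein's inequality with the variance from Lemma~\ref{lem:var}. In case (b), split each truncated summand in proportion to the two terms of its bound. The first parts are sub-Gaussian, and $\sum_Q(G_i^Q)^2\le L\sigma_{ii}$. The second parts are $H$ sub-exponential variables of scale $1/n$. In both cases, for $x\ge1$, with probability at least $1-4e^{-x}$,
\[
|\tilde\sigma_{ii'}-\sigma_{ii'}|\one_\Omega\le C\bigg\{H^{-2\beta}+\sqrt{\frac{x(\sigma_{ii}+\sigma_{i'i'})}n}+\frac{\sqrt{xH}}n+\frac xn+xb\bigg\},
\]
where $b=Hn^{-2}\log^{2D}n$ in case (a) and $b=0$ in case (b).

The definitions give $H^{-2\beta}\le C\tau$, $\sqrt{tH}/n\le\tau$ and $t/n\le\tau$. In case (a), $\tau\le H^{-2\beta}\le n^{-c}$, so $tb\le\tau^2\log^{2D}n\le C\tau$. It remains to take for $\xi_{ii'}$ the smallest $x\ge1$ for which the display holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
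The argument is a version of the principle that a matrix close to the identity has large rank; see \citet{alon}. Fix $0<s\le1$ and work in $L^2(f)$. The functions $(\Pi_mg_i)/f$ approximate the $R_i$ within $Cm^{-\beta}$. Hence there is a space $F$, of dimension $N\le Cs^{-1/(2\beta)}$, within squared distance $s/2$ of every $R_i$.

Let $\ell\asymp s^{-1/a}$ be an integer with $2M\sum_{k\ge1}(k\ell)^{-a}\le s$. Let $B$ be the set of indices with $\sigma_{ii}\ge s$ in one residue class modulo $\ell$. The Gram matrix of the unit vectors $e_i=R_i/\sqrt{\sigma_{ii}}$, $i\in B$, has absolute row sums at most $2$, and hence norm at most $2$. For an orthonormal basis $b_1,\dots,b_N$ of $F$,
\[
\frac{|B|}2\le\sum_{i\in B}\sum_{l\le N}\langle e_i,b_l\rangle^2\le2N .
\]
So at most $4\ell N\le Cs^{-\kappa}$ diagonal entries reach $s$. This is the first claim.

The nonzero eigenvalues of $\Sigma$ are those of $\sum_iR_i\otimes R_i$. If $\sigma_{ii}\le s$ on a set $I$, then row sums give
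\begin{equation}\label{eq:small}
\|\Sigma_{II}\|\le C\sum_{k\ge1}\min(s,k^{-a})\le Cs^{\alpha/a}.
\end{equation}
Split each $R_i$ with $\sigma_{ii}>s$ along $F$ and $F^\perp$. Their contribution is bounded by an operator of rank at most $N$ plus a positive operator of trace at most $4\ell Ns$. Therefore the eigenvalue of index $2N$ is at most $4\ell s+Cs^{\alpha/a}\le Cs^{\alpha/a}$. This is the second claim.

By Lemma~\ref{lem:rect} and \eqref{eq:cluster}, both exponents are attained by $R_i=c\,r(i)^{-\beta}\phi_{r(i)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho_{ii'}=(1+|i-i'|)^{-a}$ and $W(u)=\sum_{k\le p}\min(u,k^{-a})^2$. We have $W(bu)\le b^2W(u)$ for $b\ge1$, and $W(u)\asymp u^2\min(p,u^{-1/a})$ for $u\le1$. Also $s_j\ge j^{-a}$, and
\begin{equation}\label{eq:tau}
1/n\le\tau_k\le\tau_j\le\tau_k\log(ek/j)\qquad(j\le k).
\end{equation}
Let $J$ be the largest $j\le p$ with $s_j\ge\tau_j$, and let $J=0$ if there is none. For $j\le J$, both $\tau_J$ and $\sqrt{s_j/n}$ are at most $s_j$. Since $\sum_{j\le J}\log^2(eJ/j)\le CJ$, we obtain
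\begin{equation}\label{eq:F}
\Psi_F\asymp\sum_{j\le J}W\big(\sqrt{s_j/n}\big)+JW(\tau_J)+\sum_{J<j\le p}W(s_j),
\end{equation}
where the middle term is zero if $J=0$.

\paragraph{Step 1: the error of one entry.}
Let $\pi(i)$ be the rank of $\sigma_{ii}$ in decreasing order. For a pair $(i,i')$ put $j=\min(\pi(i),\pi(i'))$. By Theorem~\ref{thm:size}, $|\sigma_{ii'}|\le C\min(\rho_{ii'},s_j)$. As $\delta_{jk}\ge n^{-1}\min(k^{-a},s_j)$, it follows that
\[
\|\Sigma\|_F^2\le C\sum_jW(s_j)\le Cn^2\Psi_F,\qquad\|\Sigma\|^2\le C\le Cn^2\Psi_\op .
\]
Thanks to the final projection, the event $\Omega^c$ can therefore be ignored.

Take $\tau=\tau(t)$ and $H$ as in Theorem~\ref{thm:entry}, with $t$ specified below. Replace $\xi_{ii'}$ by $\max(\xi_{ii'},\xi_{ii},\xi_{i'i'})$, and put $\zeta_{ii'}=1+\xi_{ii'}/t$. Since $t/n\le\tau$, on $\Omega$ we have
\begin{equation}\label{eq:diag}
|\tilde\sigma_{ii}-\sigma_{ii}|\le\sigma_{ii}/2+C\tau\zeta_{ii}.
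\end{equation}
An entry removed by screening thus has $|\sigma_{ii'}|\le C\tau\zeta_{ii'}$. Let $A_{ii'}$ be the absolute error before the final projection, multiplied by $\one_\Omega$. In all cases,
\begin{equation}\label{eq:err}
A_{ii'}\le C\min\Big\{\rho_{ii'},\ \sqrt{\xi_{ii'}s_j/n}+\tau\zeta_{ii'}\Big\}.
\end{equation}

\paragraph{Step 2: Frobenius upper bound.}
If $J=0$, the zero matrix suffices. Otherwise take $t=\log(ep/J)$. By \eqref{eq:err}, the pairs with $j\le J$ contribute at most a constant times the first two terms of \eqref{eq:F}. The removed entries with $j>J$ contribute at most a constant times the third.

If $\pi(i)>J$, then $\sigma_{ii}\le C\tau$. For a large constant $K$, \eqref{eq:diag} shows that $\tilde\sigma_{ii}>K\tau$ forces $\xi_{ii}>2t$. This has probability at most $Ce^{-2t}$. By \eqref{eq:err} and the Cauchy--Schwarz inequality, the retained entries with $j>J$ contribute at most $Cpe^{-t}W(\tau)\le CJW(\tau_J)$.

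\paragraph{Step 3: operator upper bound.}
Suppose that $|B_{ii'}|\le\rho_{ii'}$, and cut $\{1,\dots,p\}$ into intervals $I$ of length $k$, the last one possibly shorter. Then
\begin{equation}\label{eq:band}
\|B\|^2\le Ck^{-2\alpha}\one_{k<p}+C\max_IF_I,\qquad F_I=\sum_{i\in I}\sum_{|i'-i|<k}B_{ii'}^2 .
\end{equation}
Indeed, row and column sums control the part outside the band. Inside the band, each column meets at most three intervals of rows.

Let $k_0$ be the largest $k\le p$ with $k^{-a}\ge\tau_k$. If there is none, then $\delta_{11}=1$ and the zero matrix suffices. Otherwise take $t=\log(ep/k_0)$, so that $\tau=\tau_{k_0}$. By \eqref{eq:err}, it is enough to bound the norms of the nonnegative matrices with entries
\[
\min(\rho_{ii'},\tau\zeta_{ii'})\qquad\text{and}\qquad\min\Big(\rho_{ii'},\sqrt{\xi_{ii'}s_{\pi(i)}/n}\Big).
\]
The matrix with $\pi(i')$ in place of $\pi(i)$ is treated by transposition.

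For the first matrix, use \eqref{eq:band} with $k=k_0$. Since $\E\zeta_{ii'}^{2t}\le C^t$, Minkowski's inequality gives
\[
\E\max_IF_I\le\Big(\sum_I\E F_I^t\Big)^{1/t}\le C(2p/k_0)^{1/t}k_0^2\tau^2\le Ck_0^2\tau^2 .
\]
If $k_0<p$, maximality also gives $k_0^{-2\alpha}\le Ck_0^2\tau^2$.

For the second matrix, let $k_1$ be the largest $k\le p$ with $s_k/n\le k^{-2a}$. This inequality holds for every $k\le k_1$, and $k_1\le n^{1/a}$. The rows of rank at most $k_1$ have expected squared Frobenius norm at most $C\Phi$, where
\[
\Phi=\sum_{j\le k_1}W\big(\sqrt{s_j/n}\big)\ge k_1^2s_{k_1}/n .
\]
Apply \eqref{eq:band} with $k=k_1$ to the other rows. For a fixed integer $m>\kappa$, the inequalities of Minkowski and H\"older give
\[
\sum_I\E F_I^m\le C(k_1/n)^mk_1^{m-1}\sum_{j>k_1}s_j^m\le C(k_1^2s_{k_1}/n)^m .
\]
If $k_1<p$, then $k_1^{-2\alpha}\le Ck_1^2s_{k_1}/n$. We have proved that
\begin{equation}\label{eq:opup}
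\cR_\op(\cP)\le C(\Phi+k_0^2\tau_{k_0}^2).
\end{equation}

\paragraph{Step 4: comparison with $\Psi_\op$.}
For $j\le k_0$ we have $\delta_{jk_0}\ge\tau_{k_0}$, so $k_0^2\tau_{k_0}^2\le\Psi_\op$.

For $j\le k_1$ put $h_j=\min\{p,\lfloor(n/s_j)^{1/(2a)}\rfloor\}\ge j$. Then $\Phi\asymp\sum_{j\le k_1}h_js_j/n$. Also $\delta_{j'h_j}^2\ge s_j/n$ for every $j'\le j$. This has two consequences. First, the terms with $h_j=p$ add up to at most $\Psi_\op$. Second,
\begin{equation}\label{eq:term}
jh_js_j/n\le\Psi_\op\qquad(j\le k_1).
\end{equation}
The terms with $h_j<p$ form an initial segment, on which
\[
h_js_j/n\asymp n^{-1+1/(2a)}j^{-\vartheta},\qquad\vartheta=\{1-1/(2a)\}/\kappa .
\]
If $\vartheta\ne1$, their sum is at most $C\Psi_\op$, by \eqref{eq:term} at the first or the last index. If $\vartheta=1$, which means $\beta(2\alpha-1)=\alpha+1$, the sum is at most $C\Psi_\op\log n$.

\paragraph{Step 5: Frobenius lower bound.}
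Take a basic law without ties. For odd $i$ put $R_i=c\,r(i)^{-\beta}\phi_{r(i)}$. For even $i'$ and $r\le r(p)$ put
\[
\theta_{i'r}=\pm c\min\big[n^{-1/2},\ r^\beta\{\ell_r+\dist(i',I_r)\}^{-a}\big],
\]
with independent signs. For small $c$, Lemma~\ref{lem:rect} and Assouad's argument apply. An entry with $i$ odd and $i'$ even is a multiple of a single sign, and by \eqref{eq:cluster}
\[
|\sigma_{ii'}|\ge c'\min\big(\sqrt{s_i/n},\ s_i,\ |i-i'|^{-a}\big).
\]
Summing the Bayes risks of these entries gives the first term of \eqref{eq:F}.

For the second term, use Lemma~\ref{lem:layer} with the layer $(J,\lfloor p/J\rfloor,\tau_J)$. Either $J=p$, or $\tau_J>s_{J+1}\ge(J+1)^{-a}$. In both cases $\ell\tau_J^2\asymp W(\tau_J)$.

For $j>J$, the layer $(j,\lfloor p/j\rfloor,s_j)$ gives the bound $cjW(s_j)$, and $W(s_j)\asymp j^{-(2-1/a)/\kappa}$. If $\kappa\ne2-1/a$, the choice $j=J+1$ or $j=p$ yields the third term of \eqref{eq:F}.

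If $\kappa=2-1/a$ and $J<p$, the third term is at most $C\log\{ep/(J+1)\}$, and each layer with $u=s_j$ contributes at least a constant. Fix a large integer $\Gamma$. Use together the layers with $j=\lfloor p\Gamma^{-2m}\rfloor>J$, $T=\Gamma^m$ and $u=s_j$, for $m\ge1$. They satisfy the conditions of Lemma~\ref{lem:layer}, and their number is of the required order. If there is no such $m$, the single layer with $j=p$ suffices.

\paragraph{Step 6: operator lower bound.}
By \eqref{eq:tau},
\[
k\sum_{j\le k}\delta_{jk}^2\le Ck\sum_{j\le k}\min(k^{-2a},s_j/n)+Ck^2\min(k^{-a},\tau_k)^2 .
\]
The layer $(k,\lfloor p/k\rfloor,\min(k^{-a},\tau_k))$ has $\ell=k$ and accounts for the second term.

For the first term we may assume $k\ge2$. Put $R_i=0$ for $i>k$, and define $R_i$ for odd $i\le k$ as in Step~5. Tie all even coordinates up to $k$, and give them the coefficients
\[
\theta_r=\pm c\min(n^{-1/2},r^\beta k^{-a}),\qquad r\le r(k).
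\]
Lemma~\ref{lem:rect} applies because $\ell_r\le Ck$. The block of $\Sigma$ with odd rows and even columns up to $k$ consists of $\lfloor k/2\rfloor$ copies of one column $x$. Each $x_i$ is a multiple of a single sign, and $x_i^2\asymp\min(s_i/n,k^{-2a})$. Averaging the corresponding columns of any estimator gives $\hat x$ with
\[
\lfloor k/2\rfloor\,|\hat x-x|^2\le\|\hat\Sigma-\Sigma\|^2 .
\]
Assouad's argument completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rates} and~\ref{cor:sir}]
If $\tau_1>1$, the three displayed rates and the corresponding risks are of order one. Assume otherwise.

Let $p\ge n$. Since $k_0\le n^{1/a}$, we have $\tau_{k_0}\asymp\bar\tau$ and $k_0\asymp\bar\tau^{-1/a}$. Moreover $k_1\asymp n^{1/(2a-1/\kappa)}$, and $h_j<p$ for all $j\le k_1$. For $\vartheta\ne1$ this gives $\Phi\asymp n^{-1+1/(2a)}+k_1^{-2\alpha}$. Steps 4 and 6 show that \eqref{eq:opup} is sharp, which proves the first claim.

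The condition $4\alpha\beta>\alpha+1$ means $\kappa<2-1/a$. Since $J\le n^\kappa$, for $p\ge n^2$ we have $\tau_J\asymp\bar\tau$ and $J\asymp\bar\tau^{-\kappa}$. The last two terms of \eqref{eq:F} together have order $\bar\tau^{2-1/a-\kappa}$. The first has order $n^{-1+1/(2a)}\sum_{j\le J}j^{-\vartheta}$. For $\vartheta>1$ this is of order $n^{-1+1/(2a)}$. For $\vartheta\le1$ it is dominated by the second term, because $\bar\tau\ge cn^{-4\beta/(4\beta+1)}$.

If $\kappa\ge2-1/a$ and $p\ge n^\kappa$, then $\Psi_F\ge pW(s_p)\ge c$. Also $\Psi_F\ge c\sum_{n^\kappa<j\le p}j^{-1}$. This proves Corollary~\ref{cor:rates}.

On $\cP_d$, take for $F$ the span of the $R_i$ in the proof of Theorem~\ref{thm:size}. The diagonal bound then holds with $\kappa=1/a$. Steps 1 and 2 use $\kappa$ only through that bound. The evaluation of \eqref{eq:F} just given now needs only $p\ge n$, and it yields the upper bound of Corollary~\ref{cor:sir}. The lower bound follows from the layer $(k_0,\lfloor p/k_0\rfloor,\tau_{k_0})$ and from construction (i) in the next proof. Both use matrices of rank at most one.
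\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Put $\epsilon=n^{-\gamma/2}$ and $k=\epsilon^{-1/\alpha}$. The definition of $\gamma$ gives
\begin{equation}\label{eq:three}
(n\epsilon^2)^{-2\alpha-1}\le\epsilon^2,\qquad k^a\le k^{2\alpha+1-\alpha/q}\le n,\qquad k^{\alpha+q/2}\le n .
\end{equation}

\paragraph{Step 1: the estimator.}
For the upper bound we may assume that $n$ is large. Apply Theorem~\ref{thm:entry} to half of the sample, with $t=\log n$. Truncate $\tilde\sigma_{ii}$ to $[\tau,1]$ and round it down to a power of two, $\bar s_i$. By \eqref{eq:diag} and $p\le n^A$, with probability at least $1-Cn^{-2}$ we have $\bar s_i\asymp\sigma_{ii}+\tau$ for all $i$. We condition on such a half sample.

Compute $\tilde\Sigma$ from the other half, with $H$ the largest power of two not exceeding $k^{q-1}=k^{a/(2\beta)}$. Condition \eqref{eq:H} follows from \eqref{eq:three}. Keep $\tilde\sigma_{ii'}$ if $|i-i'|\le w(\max(\bar s_i,\bar s_{i'}))$, where
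\[
w(s)=\min(k,\ n\epsilon^2s^{-\alpha/a})\ge1,
\]
and set it to zero otherwise. End with the projection of Section~\ref{sec:method}, which makes the loss bounded.

\paragraph{Step 2: upper bound.}
There are $O(\log n)$ sets $B_s=\{i:\bar s_i=s\}$. By symmetry, it suffices to bound the error on $B_s\times B_{s'}$, for $s\ge s'$, by $\epsilon\log^Cn$. Write $w=w(s)$.

Cut $\{1,\dots,p\}$ into intervals of length $\lceil w\rceil$. The retained entries lie in three block diagonals. For each block, \eqref{eq:small} gives $\lambda\le Cs^{\alpha/a}$. By \eqref{eq:three} and the choice of $w$, all four terms in Lemma~\ref{lem:block} are at most $C\epsilon$. A union bound controls the three block diagonals. Restricting a matrix $B$ to the band multiplies its norm by at most $C\log n$. Indeed, the restriction is the average of the matrices $(e^{\sqrt{-1}(i-i')x}B_{ii'})$ against the Dirichlet kernel of order $\lfloor w\rfloor$.

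If $w=k$, the discarded entries have norm at most $Ck^{-\alpha}=C\epsilon$. Otherwise $s>s_*$, where $n\epsilon^2s_*^{-\alpha/a}=k$. By \eqref{eq:three}, $s_*\ge k^{-1/\kappa}\ge n^{-1/q}$. Since $1/q<4\beta/(4\beta+1)$, we have $s_*/\tau\to\infty$. Hence $\sigma_{ii}\asymp s$ on $B_s$, and $|B_s|\le Cs^{-\kappa}$ by Theorem~\ref{thm:size}. The discarded entries then have squared Frobenius norm at most
\[
Cs^{-\kappa}(n\epsilon^2s^{-\alpha/a})^{-2\alpha-1}.
\]
This is a power function of $s\in[s_*,1]$. At $s=1$ it is at most $C\epsilon^2$, by \eqref{eq:three}. At $s=s_*$ it is at most $Ck\cdot k^{-2\alpha-1}=C\epsilon^2$.

\paragraph{Step 3: the first two exponents.}
Now let $k\in[2,p]$ be an integer, and take a basic law without ties. Put $R_i=0$ for $i>k$, $R_i=c\,r(i)^{-\beta}\phi_{r(i)}$ for odd $i\le k$, and $R_{i'}=z_{i'}h$ for even $i'\le k$, with independent signs $z_{i'}$. The odd-even block of $\Sigma$ is $xz^\top$, where $x_i=\int R_ih$. Multiplying the estimated block by $x^\top/|x|^2$ gives $\hat z$ with $|x|^2|\hat z-z|^2\le\|\hat\Sigma-\Sigma\|^2$. If $n\|h\|_2^2$ is small, the risk is therefore at least $ck|x|^2$. Lemma~\ref{lem:rect} allows the following two choices.
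\begin{itemize}
\item[(i)] Take $k=\lceil n^{1/(2a)}\rceil$ and $h=ck^{-a}\phi_1$. The risk is at least $ck^{1-2a}$, which gives the first exponent. The argument is unchanged if $R_i=0$ for odd $i>1$, and then $\Sigma$ has rank one.
\item[(ii)] Take $k=\lceil n^{1/(2\alpha+1-\alpha/q)}\rceil$ and $h=ck^{-a}\sum_{r\le r(k)}r^\beta\phi_r$. By \eqref{eq:cluster}, $\|h\|_2^2\le Cc^2k^{-2a+1+\alpha/q}\le Cc^2/n$. Every $x_i$ has order $k^{-a}$. The risk is at least $ck^{-2\alpha}$, which gives the second exponent.
\end{itemize}

\paragraph{Step 4: the third exponent.}
Suppose that it is the smallest one, so that $k=\lceil n^{1/(\alpha+q/2)}\rceil\le p$. Let $H$ be the smallest power of two with $H\ge k^{q-1}$, and let $h_\bv$ be the function defined in \eqref{eq:wave} below. Under $P_*$, let $(\X,Y)$ be uniform on $[-1,1]^p\times[0,1]$, so that $\Sigma=0$. For uniform $z\in\{\pm1\}^k$ and $\bv\in\{\pm1\}^H$, consider the density
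\[
1+ck^{-\alpha/2}h_\bv(y)S_z(x),\qquad S_z(x)=\sin\Big(k^{-1/2}\sum_{i\le k}z_ix_i\Big),
\]
with respect to $P_*$. Since $S_z$ is odd, $\E[\X\X^\top\mid Y]=I_p/3$. For $i\le k$,
\[
\E_*[S_z\mid X_i]=z_i\sin(X_i/\sqrt k)\,\{\sqrt k\sin(1/\sqrt k)\}^{k-1}.
\]
Hence $R_i=bz_ih_\bv$ with $b\asymp ck^{-a/2}$. As $H^\beta\asymp k^{a/2}$, the law belongs to $\cP^\circ$ for small $c$, and $\|\Sigma\|\asymp k^{-\alpha}$.

If $z$ and $z'$ differ in $m$ places, then $\E_*S_zS_{z'}=(\varrho^m-\varrho^{k-m})/2$, where $\varrho=(\sqrt k/2)\sin(2/\sqrt k)\in[1-1/k,1]$. Thus $|\E_*S_zS_{z'}|\le|\langle z,z'\rangle|/k$. Averaging first over $\bv,\bv'$, the mixture satisfies
\begin{align*}
1+\chi^2&=\E\Big(1+c^2k^{-\alpha}\,\E_*[S_zS_{z'}]\int h_\bv h_{\bv'}\Big)^n
\le\E\exp\Big(\frac{c^4n^2\langle z,z'\rangle^2}{k^{2\alpha+2}H}\Big)\\
&\le\E\exp\big(c^4\langle z,z'\rangle^2/k\big)\le(1-2c^4)^{-1/2}.
\end{align*}
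For small $c$, the mixture is within total variation $1/2$ of $P_*^{\otimes n}$. The risk is therefore at least $c'k^{-2\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The means of the measures $\hat u_v$ are $u_1=g_i$, $u_2=g_{i'}$ and $u_v=f$ for $v\ge3$. By independence, $\E_0\tilde\sigma_{ii'}$ is \eqref{eq:entry} with $u_v$ in place of $\hat u_v$. We use the bound $\|u_v-\Pi_mu_v\|_\infty\le Cm^{-\beta}$.

First restore the omitted patterns. They vanish if $H\le n$. If $H>n$, then $\beta<1/2$, the projections are piecewise constant, $m_0\asymp n$ and $m_1\asymp\sqrt{nH}$. There are three cases.
\begin{itemize}
\item A pattern with four or more nonzero entries contributes $O(n^{-4\beta})$.
\item A pattern with three nonzero entries and exactly one $2$ contributes zero, because the other factors are constant on the $m_1$ cells.
\item A pattern with three nonzero entries and at least two $2$'s contributes $O(m_1^{-2\beta}m_0^{-\beta})$.
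\end{itemize}
Since $H\le n^2$, each contribution is $O(H^{-2\beta})$.

The sum over all patterns is $\int\omega_r\prod_v\Pi_Hu_v$. Expand it around $\int\omega_r\prod_vu_v$. Terms with two or more residuals $u_v-\Pi_Hu_v$ are $O(H^{-2\beta})$. In a term with one residual, the product $\bar u$ of the other functions lies in $\mathcal H(\beta,C)$. The residual is orthogonal to $\omega_r\Pi_H\bar u$, so this term is also $O(H^{-2\beta})$.

By \eqref{eq:taylor}, the remaining error is at most $C\|\check f-f\|_\infty^{D-1}$. Put $b=\min(\beta,1)$. Bernstein's inequality gives $\|\check f-f\|_\infty\le C(H^{-b}+n^{-b/8})$ outside a negligible event. By the choice of $D$ and by \eqref{eq:H}, the error is at most $C(H^{-2\beta}+n^{-1})\le CH^{-2\beta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By symmetry, consider $(x^\top\tilde\Sigma)_i$. The first measure now has marks $U=x^\top\X$ and mean $g=\sum_lx_lg_l$. We have $\|g\|_2^2\le Lx^\top\Sigma x$, $\E[U^2\mid Y]\le1+Cg(Y)^2$ and $\E U^2\le C$.

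Expanding the differences $\Delta_{e_v}$ gives a bounded number of terms $\int\omega_r\prod_v\Pi_{n_v}\hat u_v$, with $n_v\in\{m_0,m_1,H\}$. Write $\hat u_v=u_v+(\hat u_v-u_v)$ and expand again. Each nonempty set $S$ of centered factors gives a multiple integral of a kernel $K_S$. By independence and the variance formula for Poisson sums, its variance is at most
\begin{equation}\label{eq:iso}
Cn^{-|S|}\int K_S^2\prod_{v\in S}dy_v ,
\end{equation}
with the extra weight $\E[U^2\mid Y=y_1]$ if $1\in S$.

If $S=\{1\}$, then $\|K_S\|_\infty\le C$ and $\|K_S\|_2^2\le C\sigma_{ii}$. The variance is at most $C(\sigma_{ii}+\|g\|_2^2)/n$.

In general, let $*\in S$ be an index of largest resolution, and put $N_S=\prod_{v\in S\setminus\{*\}}n_v$. The kernel of $\Pi_m$ is bounded by $Cm$, and it vanishes unless its arguments share a cell. Hence
\begin{equation}\label{eq:kernel}
|K_S|\le CN_S\,G(y_*)\,\one\{y_v\text{ and }y_*\text{ share one of the $n_v$ cells, for all }v\in S\}.
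\end{equation}
Here $G=1$ if $1\in S$. Otherwise $G$ is the average of $|\Pi_{n_1}g|$ over the cell of $y_*$ at resolution $n_*$, so that $\|G\|_2\le\|g\|_2$. When any one variable is fixed, the set in \eqref{eq:kernel} has measure $1/N_S$.

It follows that \eqref{eq:iso} is at most $C\|g\|_2^2/n$ for the other singletons, and at most $CN_Sn^{-|S|}$ for every $S$. Finally, the definition of $\mathcal E_r$ and $m_1^2\le m_0H$ give $N_S\le Hn^{|S|-2}$ whenever $|S|\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\Xi^Q$ be the centered contribution of $Q$ to the integrals in \eqref{eq:entry}. All resolutions are at least $m_0$, so it depends only on the points in $Q$. This gives independence. Let $\Omega_Q$ be the event that each of $\cS_1,\dots,\cS_D$ has at most $8Ln/m_0+\log^2n$ points in $Q$. The Poisson tail bound gives $\P(\Omega_Q^c)\le De^{-\log^2n}$.

In case (a), these counts are at most $C\log^2n$. By \eqref{eq:kernel} with $S=\{1,\dots,r\}$, each $r$-tuple of points contributes at most $CH/n^2$. The mean contribution of $Q$ is at most $C/m_0\le CHn^{-2}\log^4n$. This proves (a).

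In case (b), $m_0=H$ and the counts are at most $Cn/H$. Take an orthonormal basis of the polynomials on $Q$ of degree less than $\beta$. Its elements are bounded by $C\sqrt H$. Let $Z$ be $\sqrt n\,\one_{\Omega_Q}$ times the largest absolute coefficient of the measures $\hat u_v-u_v$ in this basis. Bernstein's inequality for Poisson sums gives
\[
\P(Z>z)\le C\exp\{-c\min(z^2,z\sqrt{n/H})\}.
\]
The bound on the counts gives $Z\le C\sqrt{n/H}$, so the tail is sub-Gaussian.

On $\Omega_Q$ and on the cell $Q$, every $\Pi_H\hat u_v$ is bounded by $C$ and lies within $CZ\sqrt{H/n}$ of its mean. Also $|\Pi_Hg_i|\le C\min(1,\sqrt HG_i^Q)$ on $Q$. Expanding the product and integrating over a cell of length $1/H$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $B$ be a sum of independent centered matrices with at most $w$ rows and columns and with norms at most $b$. If $\|\E BB^\top\|$ and $\|\E B^\top B\|$ are at most $V$, then $\|B\|\le C(\sqrt{Vx}+bx)$ with probability at least $1-2we^{-x}$.

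Apply Lemma~\ref{lem:var} to unit vectors supported on $I$, and sum over $i\in I'$. Do the same with $I$ and $I'$ exchanged. For $\sum_Q\Xi^Q_{II'}$ this gives $V\le Cw(\lambda/n+H/n^2)$.

In case (a) of Lemma~\ref{lem:cell}, $\|\Xi^Q_{II'}\|\le CwHn^{-2}\log^{2D}n$ on $\Omega_Q$. In case (b), require also that $Z^Q_{ii'}\le\log n$ on $I\times I'$, which fails on a negligible event. The polynomials on $Q$ form a space of dimension $\lceil\beta\rceil$, so $\sum_{i\in I}(G_i^Q)^2\le\lceil\beta\rceil L\|\Sigma_{II}\|$. Therefore
\[
\|\Xi^Q_{II'}\|_F\le C\big(\sqrt{w\lambda/n}+w/n\big)\log^2n .
\]
Truncate each summand to these events and center it again. This does not increase $V$, and it moves the mean by at most $C/n$. Take $x=\log^2n$, add the bias $CwH^{-2\beta}$ from Lemma~\ref{lem:bias}, and use $1/n\le H^{-2\beta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Put $b_{ir}=\{1+\dist(i,I_r)/\ell_r\}^{-a}$, so that $|\theta_{ir}|\le c_1r^{-\beta}b_{ir}$. At least half of the intervals strictly between $I_{r(i)}$ and $I_r$ have length at least $c\ell_r$. Hence $b_{ir}\le C(1+|r-r(i)|)^{-a}$ and $\sum_rb_{ir}\le C$. Since $\phi_r\in\mathcal H(\beta,Cr^\beta)$, we get $R_i\in\mathcal H(\beta,Cc_1)$.

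For every $r$, one of $\ell_r+\dist(i,I_r)$ and $\ell_r+\dist(i',I_r)$ is at least $|i-i'|/2$. Therefore
\[
|\sigma_{ii'}|\le\sum_r|\theta_{ir}\theta_{i'r}|\le2^ac_1^2|i-i'|^{-a}\sum_r(b_{ir}+b_{i'r})\le Cc_1^2|i-i'|^{-a}.
\]
It remains to take $c_1$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $\mathsf G$ be the standard Gaussian measure on $\R^H$. The law $\mu$ is $\mathsf G$ conditioned on $B=B_0\cap[-1,1]^H$, where $B_0$ is an intersection of fewer than $H/2$ symmetric slabs. By \citet{and}, $\mathsf G(B-x)\le\mathsf G(B)$ for a symmetric convex set $B$. Hence
\[
\int e^{\langle x,\bv\rangle}\mu(d\bv)=e^{|x|^2/2}\,\frac{\mathsf G(B-x)}{\mathsf G(B)}\le e^{|x|^2/2}.
\]
The Gaussian correlation inequality states that $\mathsf G(B_1\cap B_2)\ge\mathsf G(B_1)\mathsf G(B_2)$ for symmetric convex sets \citep{royen}. It gives $\mathsf G(B)\ge2^{-H}\mathsf G(B_0)$. Under $\mathsf G$, the event $B_0$ is independent of the projection onto some subspace of dimension $H/2$. So
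\[
\mathsf G\big(B_0\cap\{|\bv|^2\le c_0H\}\big)\le\mathsf G(B_0)\,\P(\chi^2_{H/2}\le c_0H)\le\mathsf G(B_0)(2ec_0)^{H/4}.
\]
Thus $\mu(|\bv|^2\le c_0H)\le(32ec_0)^{H/4}$, which is at most $1/10$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Take an orthonormal wavelet $\psi$ with $\lceil\beta\rceil+1$ continuous derivatives and support in $[0,B]$, where $B\ge1$ is a power of two \citep{dau}. For a power of two $H$ and $\bv\in[-1,1]^H$, put
\begin{equation}\label{eq:wave}
h_\bv(y)=\sum_{l=1}^Hv_l\,\psi\{B(Hy-l+1)\}.
\end{equation}
Then $h_\bv\in\mathcal H(\beta,CH^\beta)$, $|h_\bv|\le C$, $\int h_\bv=0$ and $\int h_\bv h_{\bv'}=\langle\bv,\bv'\rangle/(BH)$. Functions with different values of $H$ are orthogonal.

For a given layer, let $H$ be the smallest power of two with $H\ge4u^{-1/(2\beta)}$, and let $N=\lfloor j/\ell\rfloor$. Since $j\le u^{-\kappa}$, we have $N\le H/2$. Different layers have different values of $H$. Give each layer its own coordinates, arranged in $N$ groups of $T$ slots. Each slot consists of $\ell$ consecutive tied coordinates. Unused coordinates have $R_i=0$.

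Independently for each layer, draw $\bv_1,\dots,\bv_N$ from Lemma~\ref{lem:prior}, with $\epsilon=p^{-a}$. Independently for each group $r$, with probability $1/2$ give all its slots the function $0$. Otherwise give one uniformly chosen slot the function $c\sqrt u\,h_{\bv_r}$, and give the other slots $0$.

For small $c$ these basic laws belong to $\cP$. Indeed, $\sqrt uH^\beta\le C$, the entries within a slot are at most $c^2\ell^{-a}$, and all other entries are at most $c^2p^{-a}$ in absolute value.

Fix one group and condition on the parameters of all the others. We compare its two cases by the second moment method \citep{is}. The likelihood ratios of two different slots are uncorrelated. Hence, for independent $\bv,\bv'$ with law $\mu$,
\[
\chi^2=\frac1T\bigg\{\E\Big(1+\frac{3c^2u\langle\bv,\bv'\rangle}{BH}\Big)^n-1\bigg\}
\le\frac1T\Big[\exp\big\{Cc^2\min(n^2u^2/H,\,nu)\big\}-1\Big].
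\]
The first term of the minimum comes from Lemma~\ref{lem:prior}, and the second from $|\langle\bv,\bv'\rangle|\le H$. The condition $u\le C\tau(\log(eT))$ bounds the minimum by $C\log(eT)$. For small $c$ we obtain $\chi^2\le\{(eT)^{Cc^2}-1\}/T\le eCc^2$. The two cases are then within total variation $1/10$.

The diagonal block of $\Sigma$ belonging to the group is zero in the first case. In the second case its norm is $c^2\ell u|\bv_r|^2/(BH)$. By Lemma~\ref{lem:prior}, this is at least $c'\ell u$ with probability at least $9/10$. The Bayes squared risk for this block is therefore at least $c''\ell^2u^2$, in either norm. One group gives the operator bound. Summing over all groups and layers gives the Frobenius bound. If there is a single layer and $\ell=j$, then $N=1$ and $\Sigma$ has rank at most one.
\end{proof}

\end{document}
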